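# SLOWSTART: The Price of Job-Length Uncertainty in Finite-Horizon Carbon-Aware Resource Scaling

Claude

*Autonomous unpublished manuscript*

## Abstract

A data center can cut emissions by scaling a batch job up when electricity is clean, but it rarely knows how long the job is. This paper studies online carbon-aware resource scaling with unknown job lengths (OCSU) over a known horizon of $T$ slots. Costs are convex with marginals in $[L,U]$, the switching coefficient is $\beta<(U-L)/2$, and work left at the deadline is charged $U$ per unit. Published guarantees grow linearly in $U/L$ when $\beta$ is proportional to $U$.

We characterize the competitive ratios that can be guaranteed *as a function of the unknown length*. Up to an absolute constant factor, the characterization holds for all parameter values and for randomized algorithms. A deterministic algorithm, SLOWSTART, attains it. For lengths in $[1,C]$, its ratio is $O(\sqrt{(U/L)\ln(CT)})$, independently of $\beta$. In an asymptotic regime with large switching costs, we also give an exact characterization for deterministic algorithms and continuous targets, in the form of one integral inequality. Each characterization yields a tight consistency–robustness trade-off for job-length predictions.

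## 1 Introduction

The carbon intensity of electricity changes from hour to hour, and many computing workloads are elastic enough to follow it [1]. Three obstacles stand in the way. Future intensities are unknown, every change of scale wastes energy, and estimates of job length are unreliable [2].

Lechowicz et al. [3] handle the first two obstacles in online conversion with switching costs (OCS). Their algorithm RORO is optimal among deterministic algorithms when the horizon is unrestricted. Bostandoost et al. [4] add the third obstacle to obtain OCSU. Their algorithm LACS mixes three copies of RORO, one of which trusts a predicted length.

The ratios proved in both papers are at least $2\beta/L$. With $\beta=U/10$, as in the illustration in [4], they grow linearly in $U/L$. This leaves two questions. How much must a scheduler with a given deadline lose by not knowing the job length? How much of that loss can a prediction recover?

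We answer both through a more general question. Suppose that an operator names a target ratio for every possible length. Can one algorithm meet all the targets?

**Contributions.** We work in the model of Section 2, in which the horizon is known and unfinished work is charged $U$ per unit.

1. *A characterization for all parameters.* Theorem 4.2 decides, up to an absolute constant factor, which targets are achievable, even with randomization. A demanding target for short jobs limits how fast the scheduler may accelerate, and longer jobs pay for the sum of these delays.

2. *An exact characterization.* When switching costs are large and the horizon is at most polynomial in $C$, we remove the constant factor. In the regime specified in Section 4, Theorem 4.5 gives a necessary and sufficient condition for deterministic algorithms and continuous targets.

3. *The value of predictions.* Corollary 4.4 gives the consistency–robustness trade-off up to constants. It also shows that a prediction need only be correct within a factor of $T$. Corollary 4.6 gives the exact deterministic trade-off in the regime of Theorem 4.5, for consistency that tolerates small errors in $\ln c/\ln C$.

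## 2 Problem Statement

A job has unknown length $c$. In each slot $t\in[T]$, a rate limit $d_t\in[0,\infty]$ and a cost function $g_t$ on $[0,d_t]$ are revealed. The algorithm requests an amount of work in $[0,d_t]$. The request is executed, or truncated if less work remains. The algorithm learns only whether the job has finished.

A *schedule* is a sequence $y_t\in[0,d_t]$ with $\sum_t y_t\le c$. Put $y_0=y_{T+1}=0$. Its emissions are

$$
\underbrace{\sum_{t=1}^T g_t(y_t)}_{\text{execution, }\mathrm{Ex}(y)}
+\underbrace{\beta\sum_{t=1}^{T+1}|y_t-y_{t-1}|}_{\text{switching, }\mathrm{Sw}(y)}
+\underbrace{U\Big(c-\sum_{t=1}^T y_t\Big)}_{\text{compulsory execution}} .
\tag{1}
$$

Note that $\mathrm{Sw}(y)=2\beta\sum_t(y_t-y_{t-1})^+\ge 2\beta\max_t y_t$. We write ALG for the algorithm's emissions and OPT for the minimum of (1).

**Assumptions.**

- *Assumption 1.* The length lies in a known interval $[1,C]$, so $C=c_{\max}/c_{\min}$.
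- *Assumption 2.* Each $g_t$ is convex, $g_t(0)=0$, and its slopes lie in a known interval $[L,U]$ with $L>0$.
- *Assumption 3.* The coefficient $\beta$ is known and $0<2\beta<U-L$.
- *Assumption 4.* The horizon $T\ge2$ is known.

We use the normalized parameters

$$
\ell=L+\frac{2\beta}{T},\qquad \theta=\frac U\ell,\qquad b=\frac{2\beta}{\ell}.
$$

They satisfy $1<\theta\le U/L$ and $b<\min\{\theta,T\}$. Since a schedule's peak is at least its average, $\mathrm{OPT}\ge\ell c$.

**Compulsory execution.** The analysis in [4] also charges $U$ per unit of compulsory work. Our results carry over to a hard deadline whenever the last slot can absorb the job, that is, $d_T\ge C$. Finishing the job in that slot multiplies ALG by at most $1+2\beta/U<2$, and a hard deadline cannot lower OPT. Our lower bounds use no rate limits and only complete offline schedules, so they apply unchanged.

Some such provision is necessary. Consider a hard deadline with $d_t\equiv1/k$, $C=2$ and $T\ge2k$. Let the marginal cost be $L$ in the last $k$ slots and $U$ before them. To be able to finish length 2, an algorithm must complete one unit before the cheap slots. Its ratio on length 1 is then at least $U/(L+2\beta/k)$.

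**Competitive analysis.** An algorithm has *ratio $\rho$ on length $c$* if $\mathbb E[\mathrm{ALG}]\le\rho\,\mathrm{OPT}$ on every instance with that length. Instances are fixed before the algorithm's random choices.

**Learning-augmented competitive algorithms.** Given a prediction $\hat c$, an algorithm is *$\chi$-consistent* if it has ratio $\chi$ on length $\hat c$. It is *$r$-robust* if it has ratio $r$ on every length [5, 6].

## 3 Algorithm Descriptions

### 3.1 Algorithmic Background

RORO minimizes a pseudo-cost: execution cost, plus switching cost, minus a threshold reward for progress. This rule controls which prices are accepted, but not how quickly the allocation grows. If the price is always $L$ and there is no rate limit, RORO runs the whole job in the first slot. It pays $L+2\beta$ per unit, while the optimum pays $\ell$.

Running at a modest constant rate does not solve the problem when $c$ is unknown. A rate that suits a long job is a costly spike for a short one.

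### 3.2 SLOWSTART: Scaling by Controlled Acceleration

SLOWSTART replaces the switching term of the pseudo-cost by a shifted relative entropy, as in the regularization method of Buchbinder, Chen and Naor [7]. Its parameters are a threshold $\tau\in(0,U]$ and three positive functions of the progress $w$:

- a *growth rate* $\gamma(w)$;
- a *seed* $\epsilon(w)$;
- a *ceiling* $m(w)$.

We require $m$ and $\epsilon/m$ to be nondecreasing.

> **Algorithm 1: SLOWSTART.** Start with $w_0=0$. In each slot $t$, while the job is unfinished:
>
> 1. Evaluate $\gamma_t,\epsilon_t,m_t$ at $w_{t-1}$.
> 2. Set the anchor $a_t=x_{t-1}m_t/m_{t-1}$, with $a_1=0$.
> 3. Request
> $$x_t=\operatorname*{arg\,min}_{0\le x\le\min\{d_t,m_t\}}\ g_t(x)-\tau x+\frac{\tau}{\gamma_t}\int_{a_t}^{x}\ln\frac{z+\epsilon_t}{a_t+\epsilon_t}\,dz.\tag{2}$$
> 4. Set $w_t=w_{t-1}+x_t$.

While electricity is cheap, the allocation grows by a factor of about $e^{\gamma}$ per slot. Switching then costs about $2\beta\gamma$ per unit of work, whenever the job happens to end. When electricity is expensive, the allocation decays, and the speed of decay increases with the price.

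## 4 Theoretical Results

We first give the characterization for all parameters and then the exact one. Proofs are in Appendix A.

**Achievable guarantees for all parameters.** Define

$$
R(z)=\sqrt\theta+\min\Big\{b,\ \sqrt{\theta\,(1+\ln T+z)}\Big\},\qquad R_0=R(0).
$$

Divide the lengths into classes $I_j=[2^j,2^{j+1})\cap[1,C]$ for $0\le j\le\log_2C$. A *profile* assigns a target $\rho_j\in[1,\infty]$ to each class.

**Definition 4.1.** Class $i$ is *binding* if $\rho_i<b$. A profile is *admissible* if, for every $j$,

$$
\rho_j\ge R_0\quad\text{and}\quad \rho_j\ge\theta\min\{1,H_j\},
\qquad\text{where}\quad H_j=\sum_{i\le j,\ i\text{ binding}}\frac1{\rho_i}.
$$

**Theorem 4.2.** *Under Assumptions 1–4, the following hold with an absolute constant $K$.*

1. *If $\rho$ is admissible, then SLOWSTART, with suitable parameters, has ratio $13\rho_j$ on every length in $I_j$, for all $j$ simultaneously.*
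2. *If a randomized algorithm has, for each $j$, ratio $\rho_j$ on at least one length in $I_j$, then $K\rho$ is admissible. This holds even for linear costs without rate limits.*

The sum $H_j$ measures time. To meet target $\rho_i$, an algorithm needs about $b/\rho_i$ slots to pass through class $i$. It therefore needs about $bH_j$ slots to reach class $j$. If the clean period ends just before then, the algorithm pays about $U$ per unit, while the optimum pays about $\ell(1+1/H_j)$.

**Corollary 4.3.** *If the length is known to lie in a set that meets exactly $q\ge1$ classes, the optimal competitive ratio, deterministic or randomized, is $\Theta(R(q))$. In particular, the optimal ratio for OCSU is*

$$
\Theta\Big(\sqrt\theta+\min\big\{b,\ \sqrt{\theta\ln(CT)}\big\}\Big).
$$

So uncertainty is measured by the number of plausible orders of magnitude of the length. A ratio of order $b$ is forced only when $\ln(CT)=\Omega(b^2/\theta)$. This agrees with the lower bound of [3], whose horizon is unrestricted. For $\beta=U/10$, with $C$ and $T$ polynomial in $U/L$, the linear guarantees of [3, 4] improve to $O(\sqrt{(U/L)\ln(U/L)})$.

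**Corollary 4.4.** *Let $\hat c\in I_{\hat\jmath}$ and $R_0\le\chi\le R(\ln C)$. Put*

$$
r=R(\ln C)+\min\{b,\ \theta\hat\jmath/\chi\}.
$$

*Every $\chi$-consistent randomized algorithm has robustness $\Omega(r)$. SLOWSTART can be made $O(r)$-robust with ratio $O(\chi)$ on all lengths in $[\hat c/T,\ \hat cT]$.*

**The exact characterization.** Consider a sequence of parameter settings with

$$
C\to\infty,\qquad \sqrt{\theta\ln C}=o(b),\qquad b=o(T),\qquad
\frac{\ln(T\sqrt\theta/b)}{\ln C}\to\mu\in[0,\infty).
\tag{3}
$$

One example is $L=1$, $\beta=U/10$, $C=U$, $T=U^2$ with $U\to\infty$, where $\mu=3/2$.

Let $f:[0,1]\to(0,\infty)$ be continuous. Call $f$ *achievable* if deterministic algorithms attain, uniformly over $c\in[1,C]$, ratio $(1+o(1))\rho(c)$ on length $c$, where

$$
\rho(c)=\sqrt{\theta\ln C}\cdot f\!\left(\frac{\ln c}{\ln C}\right).
$$

**Theorem 4.5.** *Under Assumptions 1–4 and (3), $f$ is achievable if and only if*

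$$
f(v)\ \ge\ \frac{\mu}{f(u)}+\int_u^v\frac{dz}{f(z)}\qquad\text{for all }0\le u\le v\le1 .
\tag{4}
$$

*SLOWSTART achieves every such $f$. Necessity holds even for linear costs without rate limits.*

The first term is the time needed to restart from progress $C^u$ after many false starts. The second is the time needed to accelerate from there to $C^v$.

Constant $f$ shows that the optimal deterministic ratio in this regime is

$$
(1+o(1))\sqrt{\theta\ln\big(CT\sqrt\theta/b\big)} .
$$

For $\mu>0$, the function $f(v)=\sqrt{\mu+2v}$ also satisfies (4), with equality at $u=0$. It gives a guarantee that grows with the actual length, and no achievable function other than $f$ lies below it.

To state the exact trade-off, let $\hat c=C^p$ with $p\in[0,1]$, and measure ratios in units of $\sqrt{\theta\ln C}$. Call $(\chi,r)$ *attainable* if, for every $\delta>0$, there are $\delta'>0$ and deterministic algorithms that eventually have ratio $r+\delta$ on all lengths and ratio $\chi+\delta$ on lengths within a factor $C^{\delta'}$ of $\hat c$.

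**Corollary 4.6.** *Under Assumptions 1–4 and (3), a pair $0<\chi\le r$ is attainable if and only if*

$$
\chi^2\ge\mu,\qquad \chi r\ge\mu+p,\qquad r^2\ge\mu+1,\qquad r\ge\frac\mu\chi+\frac{1-p}{r}.
$$

For $\mu>0$, the best consistency $\sqrt\mu$ and the best robustness $\sqrt{\mu+1}$ are compatible for exactly one predicted scale, namely $p=\sqrt{\mu(\mu+1)}-\mu$.

## 5 Related Work

Threshold algorithms for online conversion go back to El-Yaniv et al. [8]. Sun et al. [9] obtain optimal trade-offs for price predictions. OCS has been extended to several dimensions [10], general metrics [11], and demands that arrive over time [12]. In those models the size of a demand is known on arrival. Horizon uncertainty is studied in [13, 14]. Balseiro et al. [13] find a logarithmic price for it in a stochastic allocation model without switching costs.

| Algorithm | Unknown length | Ratio for $\beta=\Theta(U)$ | Matching lower bound |
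|---|---|---|---|
| RORO [3] | No | linear in $U/L$ | for unrestricted horizons |
| LACS [4] | Yes | linear in $U/L$ | none for general algorithms |
| SLOWSTART | Yes | $O(\sqrt{(U/L)\ln(CT)})$ | for each horizon and profile, up to constants |

Several tools used here are borrowed.

- The regularizer comes from [7]. It is related to fixed-share updates [15] and their use for task systems [16].
- Competing with one benchmark while losing almost nothing to another appears in [17]. Daniely and Mansour [18] add switching costs and obtain regret bounds with a $\sqrt{\log T}$ factor.
- Slicing a schedule into horizontal layers is standard in energy scheduling [19].
- User-specified profiles were introduced by Angelopoulos et al. [20], who index them by the best price in one-way trading.
- The name SLOWSTART comes from congestion control [21].

The contribution of this paper is the pair of characterizations in terms of job length, together with the parameter choices and lower bounds that establish them.

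## 6 Conclusion

Not knowing a job's length limits how fast a scheduler can accelerate. We showed that this limit determines the achievable guarantees, up to constants in general and exactly for deterministic algorithms in regime (3). Our results are worst-case bounds, and we have not evaluated SLOWSTART on traces. The exact constants for randomized algorithms, and for consistency at a single length, remain open.

## References

1. W. Hanafy, Q. Liang, N. Bashir, D. Irwin, P. Shenoy. CarbonScaler: Leveraging cloud workload elasticity for optimizing carbon-efficiency. *POMACS*, 2023.
2. P. Ambati, N. Bashir, D. Irwin, P. Shenoy. Good things come to those who wait: Optimizing job waiting in the cloud. *SoCC*, 2021.
3. A. Lechowicz et al. Online conversion with switching costs: Robust and learning-augmented algorithms. *SIGMETRICS*, 2024. arXiv:2310.20598.
4. R. Bostandoost, A. Lechowicz, W. Hanafy, N. Bashir, P. Shenoy, M. Hajiesmaili. LACS: Learning-augmented algorithms for carbon-aware resource scaling with uncertain demand. *e-Energy*, 2024.
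5. T. Lykouris, S. Vassilvitskii. Competitive caching with machine learned advice. *ICML*, 2018.
6. M. Purohit, Z. Svitkina, R. Kumar. Improving online algorithms via ML predictions. *NeurIPS*, 2018.
7. N. Buchbinder, S. Chen, J. Naor. Competitive analysis via regularization. *SODA*, 2014.
8. R. El-Yaniv, A. Fiat, R. Karp, G. Turpin. Optimal search and one-way trading online algorithms. *Algorithmica*, 2001.
9. B. Sun et al. Pareto-optimal learning-augmented algorithms for online conversion problems. *NeurIPS*, 2021.
10. A. Lechowicz et al. Chasing convex functions with long-term constraints. arXiv:2402.14012.
11. A. Lechowicz et al. Learning-augmented competitive algorithms for spatiotemporal online allocation with deadline constraints. arXiv:2408.07831.
12. A. Lechowicz et al. Online smoothed demand management. arXiv:2511.18554.
13. S. Balseiro, C. Kroer, R. Kumar. Online resource allocation under horizon uncertainty. arXiv:2206.13606.
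14. Y. Wang et al. Knowing when to stop matters: A unified algorithm for online conversion under horizon uncertainty. arXiv:2502.03817.
15. M. Herbster, M. Warmuth. Tracking the best expert. *Machine Learning*, 1998.
16. A. Blum, C. Burch. On-line learning and the metrical task system problem. *Machine Learning*, 2000.
17. M. Kapralov, R. Panigrahy. Prediction strategies without loss. *NeurIPS*, 2011.
18. A. Daniely, Y. Mansour. Competitive ratio versus regret minimization: Achieving the best of both worlds. arXiv:1904.03602.
19. L. Lu, J. Tu, C.-K. Chau, M. Chen, X. Lin. Online energy generation scheduling for microgrids with intermittent energy sources and co-generation. *SIGMETRICS*, 2013.
20. S. Angelopoulos, C. Dürr, A. Elenter, Y. Lefki. Overcoming brittleness in Pareto-optimal learning-augmented algorithms. arXiv:2408.04122.
21. V. Jacobson. Congestion avoidance and control. *SIGCOMM*, 1988.

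## Appendix A: Deferred Proofs from Section 4

### A.1 Two Lemmas on SLOWSTART

In the upper-bound proofs, $x_t$ is the request and $w_t$ is the sum of the requests so far. We write $g_t'$ for the right derivative, and $\gamma_{\min},\gamma_{\max}$ for the extreme values of $\gamma$. Put $x_0=0$, $m_0=m_1$ and $\epsilon_0=\epsilon_1$. The algorithm's *spending* is its execution cost plus its switching cost.

Define $\lambda_t$ by

$$
x_t+\epsilon_t=(a_t+\epsilon_t)\exp\big(\gamma_t(1-\lambda_t/\tau)\big).
\tag{5}
$$

Linearizing the differentiable terms of (2) at $x_t$ shows that $x_t$ minimizes $g_t(x)-\lambda_tx$ on $[0,\min\{d_t,m_t\}]$. Three facts follow.

- **(a)** $g_t(x_t)\le\lambda_tx_t$, by comparison with $x=0$.
- **(b)** $\lambda_t\ge0$. This follows from (a) if $x_t>0$, and from (5) if $x_t=0$.
- **(c)** If $x_t<m_t$ and $x_t<h<d_t$, then $\lambda_t\le g_t'(x_t)\le g_t'(h)$.

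**Lemma A.1 (Spending).** *Let $M_t=\sum_{i\le t}\gamma_i(x_i+\epsilon_i)+m_t-m_1$. Then $x_t\le M_t$. If $t$ is the slot of the last request, the spending is at most*

$$
\tau w_t+(2\beta+\tau/\gamma_{\min})M_t .
$$

*Proof.* Follow the path $0=a_1,x_1,a_2,x_2,\dots,x_t$. Since $x_{i-1}\le m_{i-1}$, we have $0\le a_i-x_{i-1}\le m_i-m_{i-1}$. By (5) and (b),

$$
x_i-a_i\le(1-e^{-\gamma_i})(x_i+\epsilon_i)\le\gamma_i(x_i+\epsilon_i).
$$

So the path rises by at most $M_t$ in total, and hence also falls by at most $M_t$. This bounds $x_t$ by $M_t$ and the switching cost by $2\beta M_t$. By (a) and (5),

$$
g_i(x_i)-\tau x_i\le\frac{\tau}{\gamma_i}\,x_i\ln\frac{a_i+\epsilon_i}{x_i+\epsilon_i}\le\frac\tau{\gamma_{\min}}(a_i-x_i)^+ .
$$

Sum over $i$. Truncating the last request can only reduce the spending. ∎

Now suppose that the job is unfinished after slot $T$, and let $y$ be an optimal schedule. A *stretch at height $h>0$* is a maximal interval $J$ of slots with $y_t>h$. Its *price* is $P=\sum_{t\in J}g_t'(h)$. A slot of $J$ *lags* if $x_t<h$, and $n$ denotes the number of lagging slots. Integrating over heights gives

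$$
\mathrm{Ex}(y)=\int\sum_JP\,dh,\qquad \mathrm{Sw}(y)=\int\sum_J2\beta\,dh,\qquad \sum_t(y_t-x_t)^+=\int\sum_Jn\,dh .
$$

Also $c-w_T\le\sum_t(y_t-x_t)^++(c-\sum_ty_t)$. Therefore, if every stretch satisfies $Un\le 2\beta A+BP$ with $B\ge1$, then

$$
U(c-w_T)\le A\cdot\mathrm{Sw}(y)+B\cdot\big(\mathrm{OPT}-\mathrm{Sw}(y)\big).
\tag{6}
$$

To count lagging slots, define the *gap*

$$
G_t=\left(\ln\frac{\min\{h,m_t\}+\epsilon_t}{x_t+\epsilon_t}\right)^{\!+}.
$$

A lagging slot has $G_t>0$ or $x_t=m_t$.

**Lemma A.2 (Lag).** *Let $t_1\in J$. The number of slots $t\ge t_1$ in $J$ with $G_t>0$ is at most*

$$
\big(G_{t_1-1}+\gamma_{\max}P/\tau\big)/\gamma_{\min}.
$$

*Proof.* We have

$$
\frac{\min\{h,m_t\}+\epsilon_t}{a_t+\epsilon_t}=\frac{\min\{h/m_t,1\}+\epsilon_t/m_t}{x_{t-1}/m_{t-1}+\epsilon_t/m_t}.
$$

The logarithm of this ratio is at most $G_{t-1}$. Indeed, $h/m_t\le h/m_{t-1}$ and $\epsilon_t/m_t\ge\epsilon_{t-1}/m_{t-1}$, and raising a common summand moves a ratio toward 1.

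If $t\in J$ and $G_t>0$, then (c) applies, and (5) gives

$$
G_t\le G_{t-1}-\gamma_t+\gamma_tg_t'(h)/\tau .
$$

In all other slots, $G_t=0\le G_{t-1}$. Sum these inequalities and use that the final gap is nonnegative. ∎

### A.2 Proof of Theorem 4.2(1)

Let $\Lambda_T=1+\ln T$. Choose

$$
\tau=\frac U{R_0},\qquad \gamma\equiv\frac{\Lambda_T\tau}{2\beta},\qquad \epsilon(w)=\frac{m(w)}T,
$$

$$
m(w)=\min\Big(\{C\}\cup\{2^i\rho_i/b:\ i\text{ binding},\ 2^{i+1}>w\}\Big).
$$

Then $\tau/\gamma=2\beta/\Lambda_T$ and $\ln(1+m_t/\epsilon_t)\le\Lambda_T$. Since $R_0^2\ge\theta$, we also have $\tau\le R_0\ell$. Fix $c\in I_j$.

**Step 1: The spending is at most $8\rho_j\mathrm{OPT}$.**

*Case (i): $j$ is not binding.* Since $a_t\le m_t$, equation (5) gives $\lambda_t\le\tau+2\beta$. By (a) and convexity, execution costs at most $\tau+2\beta$ per unit of executed work. Switching costs at most $2\beta$ per unit. So the spending is at most $(R_0+2b)\ell c\le3\rho_j\ell c$.

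*Case (ii): $j$ is binding.* Then $R_0\le\rho_j<b$. Hence $R_0=\sqrt\theta+\sqrt{\theta\Lambda_T}$, which gives $(1+\Lambda_T)\tau\le R_0\ell$.

Every ceiling used is at most $c\rho_j/b\le c$. Thus $w_t\le2c$ and $M_t\le3\gamma c+c\rho_j/b$. Lemma A.1 bounds the spending by

$$
2\tau c+4\beta M_t\le2\tau c+6\Lambda_T\tau c+2\rho_j\ell c\le8\rho_j\ell c .
$$

**Step 2: Compulsory execution costs at most $5\rho_j\mathrm{OPT}$.**

Assume that the job is unfinished. Let $N$ be the number of slots with $x_t=m_t$. In such a slot $m_t<C$, since otherwise the job would end. Assign the slot to a binding class $i$ that attains the minimum defining $m_t$.

- A slot assigned to $i\le j$ starts at progress below $2^{i+1}$ and adds $2^i\rho_i/b$. There are at most $2b/\rho_i+1\le3b/\rho_i$ such slots.
- A slot assigned to a class $i>j$ adds at least $2^{j+1}R_0/b$. There are at most $b/R_0$ such slots altogether.

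Hence $N\le3bH_j+b/R_0$.

Gaps are at most $\Lambda_T$, so Lemma A.2 gives $n\le(2\beta+P)/\tau+N$ for every stretch. By (6),

$$
U(c-w_T)\le(R_0+\theta N/b)\,\mathrm{OPT}\le(2R_0+3\theta H_j)\,\mathrm{OPT}.
$$

If $H_j\le1$, admissibility bounds this by $5\rho_j\mathrm{OPT}$. If $H_j>1$, then $\rho_j\ge\theta$, and $Uc\le\theta\,\mathrm{OPT}$ suffices. ∎

### A.3 Proof of Theorem 4.2(2)

All lower-bound instances have linear costs and no rate limits, so each slot has a single price. A *block* is one slot of price $U$ followed by zero or more *cheap* slots of price $L$.

**Lemma A.3 (False starts).** *Suppose that an algorithm has ratio $\rho$ on length $c$. Let*

$$
\frac{\rho\,(L+4\beta/T)}{2\beta}\le\pi<\kappa<1 .
$$

*Let $n\ge0$ be an integer with $k=\lfloor T/(2n+2)\rfloor\ge1$. Then there is a sequence of blocks that occupies at most $T/2$ slots and ends with $n$ cheap slots, after which the expected completed fraction of the job is at most*

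$$
\frac\pi\kappa\left(1+\frac{(1-\kappa)^{-(n+1)}}{k}\right).
$$

*Proof.* Let $\xi_t$ be the expected fraction of the job executed in slot $t$. It is a deterministic function of the prices up to $t$. The *peak* of a block is its largest $\xi_t$.

Since $U\ge2\beta$, execution in a block's first slot and upward switching inside the block together cost at least $2\beta$ times the largest amount executed in it. If at most $T/2$ slots of blocks are followed only by cheap slots, then $\mathrm{OPT}\le c(L+4\beta/T)$. So the peaks of those blocks sum to at most $\pi$.

Now build blocks of at most $n+1$ slots, one after another. Let $v_t$ be the sum of $\xi$ over the current block, up to and including $t$. *Cut* the block at the first slot with $\xi_t>\kappa v_t+\pi/k$.

Suppose that $k'\in[1,k]$ blocks have been cut and that they contain total expected fraction $w$. Then $\pi>\kappa w+k'\pi/k$. Hence $k'<k$ and $w\le\pi/\kappa$.

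So one of the first $k$ blocks reaches $n+1$ slots without being cut. Stop after the first such block. Throughout it,

$$
(1-\kappa)\Big(v_t+\frac\pi{k\kappa}\Big)\le v_{t-1}+\frac\pi{k\kappa},
$$

where $v$ starts at 0. It therefore contains expected fraction at most $\frac{\pi}{k\kappa}(1-\kappa)^{-(n+1)}$. ∎

Let the algorithm have ratio $\rho_j$ on length $c_j\in I_j$.

**Step 1: $\rho_j\ge\sqrt\theta/6$.**

Offer the price $\ell\sqrt\theta\in[L,U]$ for $\lfloor T/2\rfloor\ge T/3$ slots. Let $\phi$ be the expected fraction completed in them.

If cheap slots follow, then $\phi\,\ell\sqrt\theta\le2\rho_j\ell$. If slots of price $U$ follow, then $(1-\phi)U\le\rho_j(\ell\sqrt\theta+3\ell)\le4\rho_j\ell\sqrt\theta$. Together these give $1\le6\rho_j/\sqrt\theta$.

**Step 2: $\rho_j=\Omega(\min\{b,\sqrt{\theta(1+\ln T)}\})$.**

Write $\rho=\rho_j$. Since $b<T$ and $\rho\ge1$, we may assume that $T\ge e^{16}$ and $\rho\le b/16$. Apply Lemma A.3 with

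$$
\pi=\frac{2\rho}b,\qquad\kappa=4\pi\le\frac12,\qquad n+1=\Big\lfloor\frac{\ln T}{8\kappa}\Big\rfloor .
$$

Then $n\ge\ln T/(16\kappa)$. Step 1 and $b<\min\{\theta,T\}$ give $1/\kappa\le\sqrt T$. Hence

$$
k\ge\lfloor4\sqrt T/\ln T\rfloor\ge T^{1/4}\ge e^{2\kappa(n+1)}\ge(1-\kappa)^{-(n+1)} .
$$

So at most half of the job is completed in expectation. Let all later prices be $U$. The optimum can spread the job over the last $n$ cheap slots, and therefore

$$
\theta/2\le\rho\,(1+b/n)\le\rho+128\rho^2/\ln T .
$$

Thus $\rho\ge\theta/4\ge b/4$, or $\rho^2\ge\theta\ln T/512$. Steps 1 and 2 give $\rho_j=\Omega(R_0)$.

**Step 3: The delays add up.**

Let $S=\{i\le j-2:\rho_i<b/256\}$ and $H=\sum_{i\in S}1/\rho_i$. We claim that $\rho_j=\Omega(\theta\min\{1,H\})$. Assume that $S\neq\emptyset$, so $bH>256$. Choose $S'\subseteq S$, with all indices of one parity, that carries at least half of $H$.

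Let every price be $L$. Run the algorithm on all lengths with the same random bits. Two such runs agree until the shorter job ends.

Let $X_i$ be the largest amount executed in one slot on length $c_i$. Since $\mathrm{OPT}\le\ell c_i$, we have $\mathbb EX_i\le\rho_ic_i/b$. By Markov's inequality, the event $E_i=\{X_i\le4\rho_ic_i/b\}$ has probability at least $3/4$.

Suppose that the run on $c_j$ has progress above $c_j/2$ after $n$ slots. For each $i\in S'$, it has then passed $c_i$. On $E_i$, the number of these slots that end with progress in $(c_i/2,c_i)$ is at least

$$
\frac{c_i}{2X_i}-1\ge\frac b{8\rho_i}-1\ge\frac{b}{16\rho_i}.
$$

These intervals are disjoint for $i\in S'$. Hence

$$
n\ge Z:=\sum_{i\in S'}\mathbf 1_{E_i}\frac b{16\rho_i}.
$$

Let $Z^*=\sum_{i\in S'}b/(16\rho_i)\ge bH/32$. Since $\mathbb E[Z^*-Z]\le Z^*/4$, we have $Z\ge bH/64$ with probability at least $1/2$.

Take $n=\min\{\lfloor bH/128\rfloor,\lfloor T/2\rfloor\}$. With probability at least $1/2$, half of job $c_j$ remains after $n$ slots. Change all later prices to $U$. Then

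$$
\theta/4\le\rho_j(1+b/n)\le\rho_j\big(1+\max\{256/H,\,3\}\big),
$$

which proves the claim.

For the omitted classes $i\in\{j-1,j\}$, Step 1 gives $\theta/\rho_i\le6\sqrt\theta\le36\rho_j$. For $K\ge256$, every class that is binding for $K\rho$ has $\rho_i<b/256$. So $K\rho$ is admissible for a large enough absolute constant $K$. ∎

### A.4 Proof of Theorem 4.5

Normalize $L=1$. Put

$$
\Lambda=\ln C,\qquad s=\frac b{\sqrt{\theta\Lambda}},\qquad\bar w=\max\{1,w\},\qquad
\gamma(w)=\frac{f(\ln\bar w/\Lambda)}s=\frac{\rho(\bar w)}b .
$$

Extend $f$ by constants outside $[0,1]$. It is then uniformly continuous and bounded away from zero, and $\gamma=\Theta(1/s)$. Conditions (3) and $b<\theta$ give

$$
\ell\to1,\qquad s\to\infty,\qquad s\Lambda=o(b),\qquad\ln(T/s)=(\mu+o(1))\Lambda .
$$

Since eventually $s\le\sqrt b\le\sqrt T$, we also have $\ln T=O(\Lambda)$. All asymptotic terms below are uniform over instances.

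#### Sufficiency

Assume (4). Run SLOWSTART with this $\gamma$ and with

$$
\tau=\sqrt U,\qquad m\equiv C,\qquad\epsilon(w)=\frac{\bar w}{\Lambda T}.
$$

**Step 1: Spending.** Lemma A.1 gives

$$
x_t\le M_t\le\gamma_{\max}(w_t+\bar w_t/\Lambda)=O(\bar w_t/s).
\tag{7}
$$

Thus every request is $o(c)$, and the requests sum to at most $(1+o(1))c$.

Slots that start at progress below $c/\Lambda$ contain $o(c)$ work. In all other slots, $\gamma_t=(1+o(1))\gamma(c)$. The seeds sum to at most $c/\Lambda$. Hence $M_t\le(1+o(1))\gamma(c)c$.

Moreover, $\tau=o(\rho(c))$ and $\tau/\gamma_{\min}=O(b/\sqrt\Lambda)=o(\beta)$. By Lemma A.1, the spending is at most

$$
(1+o(1))\rho(c)\,c\le(1+o(1))\rho(c)\big(\mathrm{OPT}-\mathrm{Sw}(y)\big),
\tag{8}
$$

where $y$ is an optimal schedule.

**Step 2: Lag.** Suppose that the job is unfinished, and write $c=C^v$. We claim that every stretch satisfies

$$
n\le(1+o(1))\,s\Lambda f(v)+O(\Lambda^{1/4}P/\tau).
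\tag{9}
$$

This suffices. Indeed, $Us\Lambda f(v)=2\beta\rho(c)$ and $U\Lambda^{1/4}/\tau=o(\rho(c))$. So (6) applies with $A=(1+o(1))\rho(c)$ and $B=o(\rho(c))$. Adding (8) gives $\mathrm{ALG}\le(1+o(1))\rho(c)\,\mathrm{OPT}$.

To prove (9), note that $h<C$, so a slot of the stretch lags exactly when $G_t>0$. All gaps are at most $\ln(1+C\Lambda T)=O(\Lambda)$. Lemma A.2 therefore gives $n=O(s\Lambda+P/\tau)$. This proves (9) when $P/\tau\ge s\Lambda^{3/4}$.

Assume now that $P/\tau<s\Lambda^{3/4}$. Then $n=O(s\Lambda)$. A non-lagging slot has gap zero, so by Lemma A.2 only $O(P/\tau)$ lagging slots follow it. It remains to count the consecutive lagging slots at the start of the stretch.

Renumber these slots $1,\dots,n_1$, and let $x_0,w_0$ refer to the slot before them. Put $u=\ln\bar w_0/\Lambda\le v$. Define the logarithmic rate $z_t$ and its clock $\zeta_t$ by

$$
z_t=\frac{\ln\big(s\,(x_t+\epsilon(w_t))\big)}\Lambda,\qquad
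\zeta_t=z_0+\frac1\Lambda\sum_{i=1}^t\gamma_i .
$$

*The rate follows the clock.* Since $a_t=x_{t-1}$, equation (5) gives

$$
\Lambda(z_t-z_{t-1})=\gamma_t-\frac{\gamma_t\lambda_t}\tau+\ln\frac{x_t+\epsilon(w_t)}{x_t+\epsilon(w_{t-1})}.
$$

By (b) and (c), the terms $\gamma_t\lambda_t/\tau$ are nonnegative and sum to at most $\gamma_{\max}P/\tau=O(\Lambda^{3/4})$. The last term lies in $[0,1/(\Lambda T)]$. Hence $z_t=\zeta_t+o(1)$.

*The clock determines the progress.* By (7) and $s\le T$, we have $z_t\le\ln\bar w_t/\Lambda+o(1)$. In the other direction, $n_1=O(s\Lambda)$ gives

$$
\bar w_t\le\bar w_0+O(\Lambda)\exp\big(\Lambda\max_{i\le t}z_i\big).
$$

Since $\zeta_t$ increases and $\bar w_t\ge\bar w_0$, it follows that

$$
\frac{\ln\bar w_t}\Lambda=\max\{u,\zeta_t\}+o(1).
$$

Consequently, slot $t$ advances the clock by $(1+o(1))f(\max\{u,\zeta_{t-1}\})/(s\Lambda)$.

*The clock has a bounded range.* The seed gives $\zeta_0\ge u-\mu-o(1)$. Since the job is unfinished, $\zeta_{n_1}\le v+o(1)$. Therefore

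$$
\frac{n_1}{s\Lambda}\le\int_{u-\mu}^{v}\frac{d\zeta}{f(\max\{u,\zeta\})}+o(1)
=\frac\mu{f(u)}+\int_u^v\frac{d\zeta}{f(\zeta)}+o(1).
$$

By (4), this is at most $f(v)+o(1)$, which proves (9).

#### Necessity

Suppose that $f$ is achievable. By continuity, it suffices to prove (4) for $u<v$. Fix $\delta\in(0,1)$, and put $c_0=C^u$ and $c=C^v$. From here on, $x_t$ denotes executed work.

**Step 1: False starts.** Apply Lemma A.3 to length $c_0$ with

$$
\pi=(1+o(1))\gamma(c_0),\qquad\kappa=(1+\delta)\pi,\qquad n=n_0:=\lfloor(1-\delta)\mu\Lambda/\kappa\rfloor .
$$

If $\mu>0$, then $\ln k\ge(\mu-o(1))\Lambda$, while $(1-\kappa)^{-(n_0+1)}\le e^{(1-\delta+o(1))\mu\Lambda}$. If $\mu=0$, then $n_0=0$ and $k\to\infty$.

In both cases the completed fraction is at most $(1+o(1))/(1+\delta)<1$. So job $c_0$ is unfinished. The run on length $c$ is identical so far, and its progress is below $c_0$.

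**Step 2: Acceleration.** Let all remaining slots be cheap. On this price sequence, every length $c'$ has $\mathrm{OPT}\le(1+o(1))c'$.

Follow the run on length $c$. Whenever $w_t\ge c_0$, the job of length $w_t$ executes the same amounts through slot $t$. It pays at least $2\beta x_t$ for switching, so

$$
x_t\le(1+o(1))\gamma(w_t)\,w_t .
$$

Hence $\ln\max\{w_t,c_0\}$ grows by at most $(1+o(1))\gamma(w_t)$ per slot. It follows that

$$
\int_u^{\ln\max\{w_t,c_0\}/\Lambda}\frac{dz}{f(z)}
$$

starts at zero and grows by at most $(1+o(1))/(s\Lambda)$ per slot. After

$$
n_1=\Big\lfloor(1-\delta)\,s\Lambda\int_u^v\frac{dz}{f(z)}\Big\rfloor=o(T)
$$

further slots, the progress is therefore still $o(c)$.

**Step 3: The clean period ends.** Change all later prices to $U$. Then $\mathrm{ALG}\ge(1-o(1))Uc$. The optimum can use the $n_0+n_1=o(b)$ consecutive cheap slots, so

$$
\mathrm{OPT}\le(1+o(1))\frac{2\beta c}{n_0+n_1}.
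$$

Thus $\rho(c)\ge(1-o(1))\,\theta(n_0+n_1)/b$. Dividing by $\sqrt{\theta\Lambda}=\theta s\Lambda/b$ and passing to the limit gives

$$
f(v)\ge\frac{1-\delta}{1+\delta}\cdot\frac\mu{f(u)}+(1-\delta)\int_u^v\frac{dz}{f(z)} .
$$

Let $\delta\to0$. ∎

### A.5 Proofs of the Corollaries

*Proof of Corollary 4.3.* Assign target $r$ to the $q$ classes and $\infty$ to the others. Since $b<\theta$, this profile is admissible exactly when $r\ge R_0$ and either $r\ge b$ or $r^2\ge\theta q$. The least such $r$ is $\max\{R_0,\min\{b,\sqrt{\theta q}\}\}=\Theta(R(q))$. Apply Theorem 4.2. ∎

*Proof of Corollary 4.4.* Suppose that an algorithm is $\chi$-consistent and $r'$-robust. Corollary 4.3 gives $r'=\Omega(R(\ln C))$. Apply Theorem 4.2(2) with target $\chi$ on class $\hat\jmath$ and $r'$ elsewhere. At least one of the following holds:

$$
Kr'\ge b,\qquad K^2\chi r'\ge\theta\hat\jmath,\qquad K\chi\ge\theta .
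$$

In the last case, $r'=\Omega(R(\ln C))=\Omega(\chi)=\Omega(b)$. So $r'=\Omega(r)$ in every case.

For the upper bound, call class $i$ *near* if $|i-\hat\jmath|\le1+\log_2T$, and *far* otherwise. For a constant $K'\ge1$, give near classes the target $K'\chi$ and far classes the target $K'r$.

- If near classes bind, then $R_0\le\chi<b$, so $\chi^2\ge\theta(1+\ln T)$. They contribute $O(\chi/K')$ to each $\theta H_j$.
- If far classes bind, then $r<b$, so $r\ge\theta\hat\jmath/\chi$ and $r^2\ge\theta(1+\ln C)$. They contribute at most $\chi/K'$ to $\theta H_j$ for near $j$, and $O(r/K')$ for every $j$.

Since $\chi\le r$, the profile is admissible for a large enough $K'$. Apply Theorem 4.2(1). ∎

*Proof of Corollary 4.6.* Suppose that $(\chi,r)$ is attainable. For each $\delta>0$, there is then an achievable $f\le r+\delta$ with $f(p)=\chi+\delta$. Apply (4) with $(u,v)$ equal to $(p,p)$, $(0,p)$, $(0,1)$ and $(p,1)$. Letting $\delta\to0$ gives the four inequalities, in order.

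Conversely, assume the four inequalities. They hold strictly for $\chi'=\chi+\delta/2$ and $r'=r+\delta/2$. Let $f$ equal $r'$, except for a narrow V-shaped dip to $\chi'$ at $p$. Up to an error that vanishes with the width of the dip, the right side of (4) is at most:

- $\mu/\chi'<\chi'$, if both $u$ and $v$ lie in the dip;
- $(\mu+p)/r'<\chi'$, if only $v$ does;
- $\mu/\chi'+(1-p)/r'<r'$, if only $u$ does;
- $(\mu+1)/r'<r'$, if neither does.

So (4) holds for a narrow enough dip, and $f$ is achievable by Theorem 4.5. By continuity, $f\le\chi+3\delta/4$ on a neighborhood of $p$. Hence $(\chi,r)$ is attainable. ∎
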